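\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.6in,width=6.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Proximal splitting with one-sided smoothness:\\ the price of incrementality}
\author{Claude}
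\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study proximal splitting for composite problems whose losses obey only the \emph{upper} half of the descent lemma. Such losses arise when an inner variable is minimized out, as in sparse matrix factorization. The batch method does not need the other half, and it reaches accuracy $\eps$ in $O(\eps^{-2})$ iterations. We show that for the incremental and stochastic methods in $\reals^n$, run with the best constant stepsize, the worst-case count is $\eps^{-\Theta(n)}$. The upper bound has explicit constants, tolerates nonvanishing errors, and assumes no algebraic structure. It also covers the subgradient method on differences of Lipschitz convex functions. Its proof rests on a new chain rule for convex functions that holds uniformly over all discrete paths. The lower bound needs only two concave losses and a product of discs and intervals as constraint. We apply the analysis to matrix factorization with nonunique sparse codes.
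\end{abstract}

\section{Introduction}
We consider composite problems of the form
\begin{equation}\label{eq.prob}
 \text{minimize}\quad \Phi(x):=f(x)+g(x),\qquad f=\sum\nolimits_{t=1}^T f_t,\qquad g=h+\iota_\Xc .
\end{equation}
Here $h:\reals^n\to\reals$ is convex and $G$-Lipschitz, and $\iota_\Xc$ is the indicator of a compact convex set of diameter at most $D$. Each $f_t:\reals^n\to\reals$ is $(M/T)$-Lipschitz and \emph{semiconcave}: $f_t-\frac{L}{2T}\norm{\cdot}^2$ is concave. Writing $\partial$ for the Clarke subdifferential~\cite{clarke}, this means that
\begin{equation}\label{eq.upper}
 f_t(y)\le f_t(x)+\ip{w}{y-x}+\tfrac{L}{2T}\norm{y-x}^2\qquad\text{for all } x,y\in\reals^n,\ w\in\partial f_t(x).
\end{equation}
We assume no corresponding lower bound, so gradients may jump.

Our motivation is the NIPS framework of Sra~\cite{sra}, which analyzes batch and incremental proximal splitting for losses with Lipschitz gradients. Its batch descent lemma uses only~\eqref{eq.upper}. Its incremental analysis needs more, because it treats the change of the gradients within an epoch as a small error. Yet the application in~\cite{sra} is to losses such as
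\begin{equation}\label{eq.lasso}
 f_t(X)=\min_{a\ge0}\ \tfrac12\norm{y_t-Xa}^2+\gamma\norm{a}_1,\qquad\gamma>0,
\end{equation}
which always satisfy~\eqref{eq.upper} but can have kinks where the code $a$ is not unique. Sra assumes uniqueness, and suggests perturbing the problem otherwise. Uniqueness conditions also appear in the dictionary learning analyses of~\cite{mairal,alacaoglu}. This raises a question: \emph{what does incrementality cost when the losses satisfy only the inequality that the batch method needs?}

We show that the cost is a power of the accuracy whose exponent is proportional to the dimension. With a suitable constant stepsize, incremental NIPS finds an $\eps$-stationary point in $O(\eps^{-6n-6})$ epochs (Theorem~\ref{thm.rate}). Conversely, with any constant stepsize $\eta\le1$, some instance requires $\Omega(\eps^{-\lfloor n/2\rfloor+9})$ epochs (Corollary~\ref{cor.lower}). Both bounds hold for the stochastic proximal gradient method too, the first up to a logarithmic factor. The constants depend only on $n,L,M,G,D$ and, for one variant, $T$.

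Most earlier rates for these methods rely on the \emph{lower} half of the descent lemma, that is, on weak convexity~\cite{dd,lzsl}, or on both halves~\cite{mpa}. Beyond this setting, asymptotic results go back to Ermoliev and Norkin~\cite{en} and Solodov and Zavriev~\cite{sz}. Bolte et al.~\cite{blmp} treat semialgebraic objectives with persistent errors, in the limit of small stepsizes. For differences of convex functions, dimension-free polynomial rates are known for batch methods~\cite{kw} and for algorithms that track auxiliary proximal points~\cite{hqly}. Our subject is the unmodified iteration.

The closest work is that of Chzhen and Schechtman~\cite{cs}. For the deterministic subgradient method on a semialgebraic function they obtain the rate $K^{-1/(3R+8)}$ after $K$ steps. Here $R\le n$ is the rank of a stratification, and stationarity is measured on nearby strata. Their exponent is better than ours where it applies, but their constants depend on the stratification. We share with them the idea of cutting the trajectory into stretches, which we select by a volume argument. To our knowledge, ours is the first polynomial rate for these methods that is uniform over the class~\eqref{eq.prob}. Our lower bound shows that any such uniform rate must have an exponent of order $1/n$, even on semialgebraic instances.

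\section{The framework}
Let $\pp_\eta^g(y)$ be the minimizer of $g(x)+\frac1{2\eta}\norm{x-y}^2$. Fix $B\ge M+G+LD$, a stepsize $\eta$ with $\eta L\le1$, and $x^0\in\Xc$. We study the iteration
\begin{equation}\label{eq.main}
 x^{k+1}=\pp_\eta^g(x^k-\eta w^k+\eta e^k),\qquad w^k=\sum\nolimits_t w^{k,t},\quad w^{k,t}\in\partial f_t(x^{k,t}),\quad \norm{x^{k,t}-x^k}\le\eta B .
\end{equation}
The errors always satisfy $\norm{e^k}\le 2B$. Over the range of indices under consideration, we require
\begin{equation}\label{eq.err}
 \Bigl\|\sum\nolimits_{k=a}^{b-1}e^k\Bigr\|\le\bar\eps\,(b-a)+\sigma\sqrt{b-a}\qquad\text{for all } a<b .
\end{equation}
Thus $\bar\eps$ accounts for nonvanishing bias and $\sigma$ for noise. Three methods are of interest.

\emph{Incremental NIPS}~\cite{sra} has $e^k=0$ and
\begin{equation}\label{eq.inc}
 x^{k,1}=x^k,\qquad x^{k,t+1}=\Oc(x^{k,t}-\eta w^{k,t}),\qquad \Oc\in\{\mathrm{Id},\pp_\eta^g\}.
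\end{equation}
An inner step has length at most $\eta M/T$ if $\Oc=\mathrm{Id}$, and at most $\eta(M/T+G)$ otherwise. So $B=M+TG+LD$ is admissible in both cases. The order of the losses may change between epochs.

The \emph{stochastic method} draws $t_k$ uniformly and independently, and sets
\begin{equation}\label{eq.sgd}
 x^{k+1}=\pp_\eta^g(x^k-\eta T w^{k,t_k}),\qquad x^{k,t}=x^k .
\end{equation}
Here the $e^k=w^k-Tw^{k,t_k}$ are martingale differences of norm at most $2M$. By Pinelis' inequality~\cite[Thm.~3.5]{pinelis}, a sum of $m$ of them has norm above $\sigma\sqrt m$ with probability at most $2e^{-\sigma^2/8M^2}$. Hence, with probability at least $1-\beta$, condition~\eqref{eq.err} holds up to index $2K$ with $\bar\eps=0$ and $\sigma^2=8M^2\log(8K^2/\beta)$.

The \emph{subgradient variant} replaces the update in~\eqref{eq.main} by the projection of $x^k-\eta(w^k+h^k)+\eta e^k$ onto $\Xc$, where $h^k\in\partial h(x^k)$. For $L=0$, this is the projected subgradient method on a difference of two convex functions. The lemmas and theorems of this section apply to it as well.

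We measure stationarity by the proximal residual of~\cite{sra}. Following Goldstein~\cite{goldstein}, we allow gradients to be averaged over a small ball.
\begin{defn}[Residual]
For $x\in\Xc$ and $\delta\ge0$, let
\[
 W_\delta(x):=\sum\nolimits_t\conv\bigcup\nolimits_{\norm{y-x}\le\delta}\partial f_t(y),\qquad
 \rho_\delta(x):=\inf_{w\in W_\delta(x)}\norm{x-\pp_1^g(x-w)} .
\]
\end{defn}
The residual is nonincreasing in $\delta$, and $\rho_0$ vanishes exactly at the stationary points. If each $\nabla f_t$ is $(L/T)$-Lipschitz, then $\rho_0\le\rho_\delta+L\delta$.

For comparison, consider the exact batch method, where $x^{k,t}=x^k$ and $e^k=0$, with $\eta\le\min\{1,1/L\}$. The proofs of~\cite[Lemmas~5 and~6]{sra} give $\Phi(x^k)-\Phi(x^{k+1})\ge\frac\eta2\rho_0(x^k)^2$, and hence the count $O(\eps^{-2})$. For~\eqref{eq.main}, a single step can lose $O(\eta B^2)$, which is as large as the expected gain. We must therefore group many steps together.

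\subsection{A uniform chain rule}
Along an absolutely continuous curve, the derivative of a finite convex function is given almost everywhere by any of its subgradients~\cite[Lemme~3.3]{brezis}. We need a finite version of this fact, with constants that depend neither on the function nor on the curve.

Let $\ball$ be the unit ball, and let $\wid(C,y):=\max_{z,z'\in C}\ip{z-z'}{y}$ denote the width of a compact set $C$. If $C$ is a convex body with centroid $c$, its \emph{core} is $C^\circ:=c+(1-\frac1{2n})(C-c)$. We first record two standard estimates.

\begin{lemma}[Cores]\label{lem.core}
Let $C'\subset C$ be convex bodies in $\reals^n$ with $\vol C'\ge\theta\vol C$. Then $\vol C'^\circ\ge\frac\theta2\vol C$, and
\[
 \max_{z\in C'}\ip{z-p}{y}\ge\frac{\theta}{4n^3}\wid(C,y)\qquad\text{for all }p\in C'^\circ,\ y\in\reals^n .
\]
\end{lemma}
\begin{proof}
The first claim follows from $(1-\frac1{2n})^n\ge\frac12$. For the second, let $\norm y=1$, and let $A$ be the largest $(n-1)$-volume of a section of $C$ orthogonal to $y$. Then $\vol C'\le A\wid(C',y)$. The two cones over that section show that $\vol C\ge A\wid(C,y)/n$. Thus $\wid(C',y)\ge\frac\theta n\wid(C,y)$.

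The centroid of $C'$ lies at distance at least $\wid(C',y)/(n+1)$ from each supporting hyperplane orthogonal to $y$~\cite[\S34]{bf}. Every point of the core therefore lies at distance at least $\wid(C',y)/(2n(n+1))\ge\wid(C',y)/(4n^2)$ from it.
\end{proof}

The next result is our main tool. An \emph{interval} is a set $I=[a,b]$ of consecutive integers. A \emph{partition} of it is a chain of intervals in which neighbors share an endpoint. A single point has the empty partition.

\begin{theorem}[Uniform chain rule]\label{thm.chain}
Let $\alpha>0$, $0<\eps\le1$, and $\Lambda:=(200n^4/\eps)^{6n}$. Let $x^0,\dots,x^m\in\reals^n$ satisfy $\norm{x^{k+1}-x^k}\le\alpha$. For $i=1,2$, let a function $\psi_i$ and vectors $z_i^k\in\ball$ satisfy
\begin{equation}\label{eq.asub}
 \psi_i(x^l)\ge\psi_i(x^k)+\ip{z_i^k}{x^l-x^k}-\alpha\qquad(0\le k,l\le m).
\end{equation}
For $I=[a,b]$, put
\[
 \Delta_I:=x^b-x^a,\qquad Z_{i,I}:=\conv\{z_i^k:k\in I\},\qquad d(I):=\alpha+\wid(Z_{1,I}+Z_{2,I},\Delta_I).
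\]
Then, for every $I$ and all $z_i\in Z_{i,I}$,
\begin{equation}\label{eq.defect}
 \sum\nolimits_{i=1,2}\bigl|\psi_i(x^b)-\psi_i(x^a)-\ip{z_i}{\Delta_I}\bigr|\le2d(I).
\end{equation}
Moreover, $[0,m]$ has a partition $\pi$ such that
\begin{equation}\label{eq.chain}
 \sum\nolimits_{I\in\pi}d(I)\le\eps\sum\nolimits_{I\in\pi}\norm{\Delta_I}+\Lambda\alpha .
\end{equation}
\end{theorem}

The proof is an induction on the volume spanned by the subgradients. Volume serves as a potential as it does in cutting-plane methods~\cite{levin,newman}, and nested convex hulls were used to control curves in~\cite{mp}. The key step is a quantitative form of the classical fact that subdifferentials at distinct points have disjoint interiors.

\begin{proof}
By~\eqref{eq.asub}, the increment of $\psi_i$ lies between $\ip{z_i^a}{\Delta_I}-\alpha$ and $\ip{z_i^b}{\Delta_I}+\alpha$. Since widths add under Minkowski sums, this gives~\eqref{eq.defect}.

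For~\eqref{eq.chain}, rescale so that $\alpha=1$. Call $\sum_{I\in\pi}d(I)$ the \emph{cost} of $\pi$, and put $\len\pi:=\sum_{I\in\pi}\norm{\Delta_I}$. Set
\[
 \theta:=\frac{\eps}{48n^3},\qquad r:=3\theta^2,\qquad C_I:=Z_{1,I}+Z_{2,I}+r\ball .
\]
Say that $I$ is \emph{$j$-small} if $\vol C_I<\theta^{-j}\vol(r\ball)$. This property passes to subintervals. No interval is $0$-small. Every interval is $2n$-small, because $C_I\subset(2+r)\ball$ and $(2+r)/r<\theta^{-2}$. Put
\[
 \mu_j:=\frac\eps2+\frac{j\eps}{4n},\qquad \Lambda_j:=5\,(25n\theta^{-3})^j .
\]
We claim that every $j$-small interval has a partition of cost at most $\mu_j\len\pi+\Lambda_j$. This suffices, since $\mu_{2n}=\eps$ and $\Lambda_{2n}\le\Lambda$. The claim is vacuous for $j=0$. Assume it for $j$, and let $I$ be $(j+1)$-small.

\emph{Step 1: blocks.} Starting at the left end of $I$, repeatedly cut off the shortest interval that has at least one step and is not $j$-small. Call these intervals \emph{blocks}. What remains at the right end is a point or is $j$-small. Every block $H$ satisfies $C_H\subset C_I$ and $\vol C_H\ge\theta\vol C_I$.

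The \emph{radius} of a block $H=[a,b]$ is $\max_{k\in H}\norm{x^k-x^a}$. Split $H$ at $b-1$ and at an index attaining the radius. This yields at most two $j$-small intervals, and one single step of cost at most $5$. By induction, $H$ has a partition $\pi_H$ of cost at most $\mu_j\len\pi_H+3\Lambda_j$, and $\len\pi_H$ is at least the radius.

Let $R:=12n\Lambda_j/\eps$. Call a block \emph{long} if its radius exceeds $R$, and \emph{short} otherwise. For a long block, the cost of $\pi_H$ is at most $\mu_{j+1}\len\pi_H$.

\emph{Step 2: jumps.} Let $H$ and $H'$ be short blocks with left ends $a<a'$, and suppose that $C_H^\circ$ and $C_{H'}^\circ$ share a point $p$. Put $y:=x^{a'}-x^a$. Adding two copies of~\eqref{eq.asub} gives $\ip{z_i^k-z_i^l}{x^l-x^k}\le2$. For $k\in H$ and $l\in H'$ we have $\norm{x^l-x^k-y}\le2R$, and hence $\ip{z_i^k-z_i^l}{y}\le2+4R\le6R$. Taking convex hulls and Minkowski sums, we get
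\[
 \ip{z-z'}{y}\le12R+2r\norm y\qquad\text{for all } z\in C_H,\ z'\in C_{H'} .
\]
Choose $z'=p$ and apply Lemma~\ref{lem.core} to $C_H\subset C_I$. It follows that
\begin{equation}\label{eq.jump}
 d([a,a'])\le1+\wid(C_I,y)\le1+\frac{4n^3}{\theta}\bigl(12R+2r\norm y\bigr)=1+\frac{12n\Lambda_j}{\theta^2}+\frac\eps2\norm y .
\end{equation}

\emph{Step 3: assembly.} Scan the blocks from left to right. At a long block $H$, use $\pi_H$ and move to the next block. At a short block $H$, \emph{mark} it, and find the last short block $H'$ for which $C_{H'}^\circ$ meets $C_H^\circ$; possibly $H'=H$. If $H'\ne H$, use the interval between their left ends as a single piece. Then use $\pi_{H'}$, and resume after $H'$. Finally, partition the remainder of $I$ by induction.

By construction, the cores $C_H^\circ$ of the marked blocks are pairwise disjoint subsets of $C_I$. By Lemma~\ref{lem.core} there are at most $2/\theta$ of them. In view of~\eqref{eq.jump}, the resulting partition $\pi$ has cost at most
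\[
 \mu_{j+1}\len\pi+\Lambda_j+\frac2\theta\Bigl(1+\frac{12n\Lambda_j}{\theta^2}+3\Lambda_j\Bigr)\le\mu_{j+1}\len\pi+\Lambda_{j+1}.\qedhere
\]
\end{proof}

\subsection{Convergence analysis}
To apply Theorem~\ref{thm.chain} to~\eqref{eq.main}, define
\[
 s^k:=(x^k-x^{k+1})/\eta-w^k+e^k,\qquad \zeta^k:=w^k+s^k .
\]

\begin{lemma}[One step]\label{lem.step}
We have $\norm{x^{k+1}-x^k}\le3\eta B$ and $\norm{s^k}\le5B+M$. For $x,y\in\Xc$ and $\beta:=\max_t\norm{x^{k,t}-x}$,
\begin{align}
 g(y)&\ge g(x)+\ip{s^k}{y-x}-6B\max\{\norm{x-x^k},\norm{x-x^{k+1}}\},\label{eq.g}\\
 f(y)&\le f(x)+\ip{w^k}{y-x}+\tfrac L2\norm{y-x}^2+2B\beta+\tfrac L2\beta^2 .\label{eq.f}
\end{align}
\end{lemma}
\begin{proof}
Any $s\in\partial h(x^k)$ has $\norm s\le G$ and satisfies $x^k=\pp_\eta^g(x^k+\eta s)$. Since $\pp^g_\eta$ is nonexpansive, the step has length at most $\eta(M+G+2B)$. The bound on $s^k$ follows. Next, $s^k\in\partial g(x^{k+1})$. Moving the base point of the subgradient inequality to $x$ costs at most $(G+\norm{s^k})\norm{x-x^{k+1}}$, which proves~\eqref{eq.g}.

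In the subgradient variant the step obeys the same bound. There $s^k-h^k$ is normal to $\Xc$ at $x^{k+1}$ and has norm at most $3B$, so the cost is at most $2G\norm{x-x^k}+3B\norm{x-x^{k+1}}$.

For~\eqref{eq.f}, apply~\eqref{eq.upper} at $x^{k,t}$, move the base point to $x$, and sum over $t$. This costs at most $(2M+LD)\beta+\frac L2\beta^2$.
\end{proof}

We can now prove descent over a window of arbitrary length. The point is that the last term below does not grow with the window.

\begin{lemma}[Windowed descent]\label{lem.desc}
Let $a<b$ and $\tau:=\eta(b-a)$, and let $\bar\zeta$ be the average of $\zeta^a,\dots,\zeta^{b-1}$. If~\eqref{eq.err} holds within $[a,b]$, then for $\eps$ and $\Lambda$ as in Theorem~\ref{thm.chain},
\[
 \Phi(x^a)-\Phi(x^b)\ge\tfrac\tau2\norm{\bar\zeta}^2-\tau(85B^2\eps^2+\bar\eps^2)-39\Lambda\eta(B^2+\sigma^2).
\]
\end{lemma}
\begin{proof}
Translate so that $0\in\Xc$, and put
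\[
 \psi_1:=\frac{g+\frac L2\norm\cdot^2}{6B},\quad z_1^k:=\frac{s^k+Lx^k}{6B},\qquad
 \psi_2:=\frac{\frac L2\norm\cdot^2-f}{6B},\quad z_2^k:=\frac{Lx^k-w^k}{6B}.
\]
Lemma~\ref{lem.step} with $x=x^k$ verifies the hypotheses of Theorem~\ref{thm.chain} for $\alpha:=3\eta(B^2+\sigma^2)/B$. Let $\pi$ be the resulting partition of $[a,b]$.

For $I=[a',b']\in\pi$, put $\tau_I:=\eta(b'-a')$, and let $\zeta_I$ and $e_I$ be the averages of $\zeta^k$ and $e^k$ over $a'\le k<b'$. We have $\Phi=6B(\psi_1-\psi_2)$, $\zeta^k=6B(z_1^k-z_2^k)$, and $\Delta_I=\tau_I(e_I-\zeta_I)$. Hence~\eqref{eq.defect} gives
\[
 \Phi(x^{b'})-\Phi(x^{a'})\le\ip{\zeta_I}{\Delta_I}+12Bd(I)
 =-\frac{\tau_I}2\norm{\zeta_I}^2-\frac{\norm{\Delta_I}^2}{2\tau_I}+\frac{\tau_I}2\norm{e_I}^2+12Bd(I).
\]
By~\eqref{eq.err}, $\frac{\tau_I}2\norm{e_I}^2\le\tau_I\bar\eps^2+\eta\sigma^2\le\tau_I\bar\eps^2+Bd(I)$. Summing over $\pi$ and using~\eqref{eq.chain}, we obtain
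\[
 \Phi(x^b)-\Phi(x^a)\le-\sum_I\frac{\tau_I}2\norm{\zeta_I}^2+\sum_I\Bigl(13B\eps\norm{\Delta_I}-\frac{\norm{\Delta_I}^2}{2\tau_I}\Bigr)+\tau\bar\eps^2+13B\Lambda\alpha .
\]
Each term in parentheses is at most $85B^2\eps^2\tau_I$. Jensen's inequality gives $\sum_I\tau_I\norm{\zeta_I}^2\ge\tau\norm{\bar\zeta}^2$, which completes the proof.
\end{proof}

The main upper bound follows by averaging over windows.

\begin{theorem}[Convergence rate]\label{thm.rate}
Let $0<\eps\le1$, $\delta:=3B\eps^2$, and
\[
 \eta\le\min\Bigl\{\frac1L,\ \frac{B^2}{B^2+\sigma^2}\cdot\frac{\eps^{6n+4}}{(200n^4)^{6n}}\Bigr\}.
\]
If $K\ge\eps^2/\eta$ and~\eqref{eq.err} holds up to index $2K$, then
\[
 \frac1K\sum_{k=0}^{K-1}\rho_\delta(x^k)^2\le\frac{2BD}{\eta K}+400B^2\eps^2+2\bar\eps^2 .
\]
\end{theorem}
\begin{proof}
Let $m:=\lfloor\eps^2/\eta\rfloor$, so that $m\ge\eps^2/(2\eta)$. Fix $k$, and let bars denote averages over the indices $k,\dots,k+m-1$. All the points involved lie within $3m\eta B\le\delta$ of $x:=x^k$. Thus $\bar w\in W_\delta(x)$.

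Put $y:=\pp_1^g(x-\bar w)$. Averaging~\eqref{eq.g} and using the optimality of $y$, we have
\[
 g(y)\ge g(x)+\ip{\bar s}{y-x}-6B\delta,\qquad g(x)\ge g(y)+\ip{x-\bar w-y}{x-y}.
\]
Adding these gives $\norm{x-y}^2\le\ip{\bar\zeta}{x-y}+6B\delta$, and so $\rho_\delta(x^k)^2\le\norm{\bar\zeta}^2+36B^2\eps^2$. By Lemma~\ref{lem.desc},
\[
 \norm{\bar\zeta}^2\le\frac{2(\Phi(x^k)-\Phi(x^{k+m}))}{m\eta}+170B^2\eps^2+2\bar\eps^2+\frac{78\Lambda(B^2+\sigma^2)}{m}.
\]
The stepsize condition bounds the last term by $156B^2\eps^2$. Finally, $\Phi$ varies by at most $BD$ on $\Xc$, so $\sum_{k<K}(\Phi(x^k)-\Phi(x^{k+m}))\le mBD$.
\end{proof}

For incremental NIPS with a small constant stepsize, the long-run root mean square residual is therefore $O(n^4B\eta^{1/(6n+4)})$. With the largest stepsize allowed above, residual $O(B\eps)$ is reached within $O(\eps^{-6n-6})$ epochs. The stochastic method needs an extra logarithmic factor, which comes from $\sigma^2$. A persistent bias adds only $O(\bar\eps)$ to the residual, as in the smooth theory of~\cite{sra}.

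\section{The exponent must grow with the dimension}
We now construct orbits that stay away from stationary points. Pathological subgradient sequences are known for more general Lipschitz functions~\cite{rios}. Here the losses are concave and piecewise affine, and the aim is to make the stepsize as small as possible.

Throughout this section, $c>0$ is a sufficiently small absolute constant, and
\begin{equation}\label{eq.range}
 n\ge20,\qquad J:=\lfloor n/2\rfloor-8,\qquad 0<\eps\le cn^{-3},\qquad \eta_*:=\eps^{-1}(120n^{3/2}\eps)^J .
\end{equation}
Until Corollary~\ref{cor.lower} we fix $\eta\in[\eta_*,1]$. The construction has two parts. An \emph{odometer} consists of wheels that all move at speed about $\eps$ but have geometrically growing periods. A \emph{clock}, of bounded dimension, selects the affine piece that advances the odometer.

\subsection{The odometer}
Let $Q$ be the largest multiple of $3$ with $Q\le(60n^{3/2}\eps)^{-1}$. Then $Q\ge24$ and $Q\ge(120n^{3/2}\eps)^{-1}$. Define $p$ by $Q^{p-1}\le(2\eta\eps)^{-1}<Q^p$. The range of $\eta$ gives $2\le p\le J$. Let $N$ be the least multiple of $Q^{p-1}$ that exceeds $(2\eta\eps)^{-1}$. Then
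\[
 2Q^{p-1}\le N\le Q^p,\qquad \tfrac12<\eta\eps N\le1,\qquad N\ge30n^{3/2}Q .
\]
Wheel $j\in\{0,\dots,p\}$ has period $N_j$, outward force $\omega_j$, and radius $r_j:=\eta\eps N_j$, where
\[
 (N_0,\omega_0):=(N,0),\qquad (N_j,\omega_j):=(Q^j,n^{-1/2})\quad(0<j<p),\qquad (N_p,\omega_p):=(N,1).
\]
Identify $\reals^2$ with $\mathbb C$. For $k\in\mathbb Z_N$, put
\[
 q_j^k:=r_je^{2\pi\mathrm i k/N_j},\qquad v_j^k:=\frac{q_j^{k+1}-q_j^k}{\eta}+\omega_j\frac{q_j^{k+1}}{r_j},\qquad \ell_k(q):=\ip{v^k}{q-q^{k+1}} .
\]
There are at most $n/2$ wheels, so $\norm{v^k}\le2$. Our constraint set is
\[
 \Xc:=\{(q,z):\ |q_0|\le2,\quad |q_j|\le r_j\ \ (1\le j\le p),\quad z\in[0,1]^{14}\},
\]
with any unused coordinates of $\reals^n$ fixed at zero. Its diameter is at most $6$. Projection onto the discs maps $q^k+\eta v^k$ to $q^{k+1}$.

Put $\kappa:=\eta\eps/(Q\sqrt n)$, so that $60n\eta\eps^2\le\kappa\le120n\eta\eps^2$.

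\begin{lemma}[Odometer]\label{lem.odo}
For $k,l\in\mathbb Z_N$, let $d\in[0,N/2]$ be the cyclic distance between $k$ and $l+1$. Then
\[
 \ell_k(q^k)\ge-23\kappa,\qquad \ell_l(q^k)\le-\tfrac{11}{24}\bigl(1-\cos\tfrac{2\pi d}{N}\bigr),\qquad\text{and}\quad \ell_l(q^k)\le-29\kappa\ \text{ if } d\ge2 .
\]
\end{lemma}
\begin{proof}
Let $\chi(d):=\sum_j\omega_jr_j(1-\cos(2\pi d/N_j))$. Since $\norm{q^{k+1}-q^k}^2/\eta\le2\pi^2n\eta\eps^2\le\kappa/3$, we have
\begin{equation}\label{eq.chi}
 |\ell_l(q^k)+\chi(d)|\le\kappa d/3 .
\end{equation}
From $1-\cos u\le u^2/2$ we get $\chi(1)\le2\pi^2\kappa\bigl(\frac Q{Q-1}+\frac{Q\sqrt n}N\bigr)\le22\kappa$. This proves the first bound.

The second bound is trivial for $d=0$. For $d\ge1$, take the least $j\ge1$ with $d\le N_j/2$; then $N_j\le2Qd$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$,
\[
 \chi(d)\ge8\kappa Qd^2/N_j\ge4\kappa d .
\]
So~\eqref{eq.chi} gives $\ell_l(q^k)\le-\frac{11}{12}\chi(d)$. Keeping only wheel $p$ in $\chi$ proves the second bound. If $2\le d\le Q/2$, then $j=1$ and $\chi(d)\ge32\kappa$. If $d>Q/2$, then $\chi(d)\ge48\kappa$. This proves the third.
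\end{proof}

\subsection{The clock}
By Lemma~\ref{lem.odo}, only the pieces $\ell_{k-1}$ and $\ell_{k-2}$ can compete with $\ell_k$ at $q^k$. It is therefore enough for the clock to store $k$ modulo $3$.

Put $\nu:=55\sqrt n\,\eps$, so that $\eta\nu^2>23\kappa$. Let $\{A_\lambda\}$ be a finite family of affine functions on $\reals^{14}$ with slopes of norm at most $1/\nu$. Assign to each a \emph{phase} in $\mathbb Z_3$. Since $3$ divides $N$, we may define the convex, $3$-Lipschitz function
\begin{equation}\label{eq.phi}
 \phi(q,z):=\max\bigl\{\ell_l(q)+\eta\nu^2A_\lambda\bigl(z/(\eta\nu)\bigr):\ l\bmod3\text{ is the phase of }A_\lambda\bigr\}.
\end{equation}

\begin{lemma}[Selection]\label{lem.sel}
Suppose that at a point $u$, a function $A_\lambda$ of phase $k\bmod 3$ exceeds all the others by at least $1$. Put $x:=(q^k,\eta\nu u)$. Then $\phi$ is differentiable at $x$, and
\[
 x+\eta\nabla\phi(x)=\bigl(q^k+\eta v^k,\ \eta\nu(u+\nabla A_\lambda)\bigr).
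\]
Moreover, the wheel-$0$ component $\xi_0$ of any subgradient of $\phi$ within distance $1/50$ of $x$ satisfies
\begin{equation}\label{eq.push}
 |\xi_0|\le2\pi\eps,\qquad \ip{\xi_0}{v_0^{k-1}/|v_0^{k-1}|}\ge2\eps .
\end{equation}
\end{lemma}
\begin{proof}
Compare the other pieces of~\eqref{eq.phi} with the piece $(k,\lambda)$ at $x$. A piece with another $\lambda$ loses at least $\eta\nu^2$ in the clock and gains at most $23\kappa$ in the odometer. A piece with the same $\lambda$ and $l\ne k$ has $l\equiv k\pmod3$. Hence it has $d\ge2$, and it loses at least $6\kappa$. So $(k,\lambda)$ is the unique maximizer.

A piece that is active within distance $1/50$ of $x$ has value at least $\phi(x)-6/50$ at $x$. Its clock term is no larger than that of $(k,\lambda)$, so $\ell_l(q^k)\ge-23\kappa-6/50$. For small $c$, Lemma~\ref{lem.odo} then gives $\cos(2\pi d/N)\ge\frac12$. The vector $v_0^l$ makes the angle $2\pi d/N$ with $v_0^{k-1}$, and its length is $2\eps N\sin(\pi/N)\in[4\eps,2\pi\eps]$. This proves~\eqref{eq.push} for the active slopes, and hence for their convex combinations.
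\end{proof}

\begin{theorem}[Nonstationary orbits]\label{thm.lower}
Assume~\eqref{eq.range} and $\eta_*\le\eta\le1$. For each method below there is an instance of~\eqref{eq.prob} with $T=2$, $h=0$, $L=0$, $M=D=6$, and a starting point, with the stated property.
\begin{enumerate}
\item[(i)] Incremental NIPS~\eqref{eq.inc}, with either choice of $\Oc$, is periodic, and $\rho_{1/50}(x^k)\ge2\eps$ for all $k$.
\item[(ii)] With probability at least $1-2\eps^n$, the stochastic method~\eqref{eq.sgd} has $\rho_{1/50}(x^k)\ge2\eps$ for all $k\le\eps^{-n}$.
\end{enumerate}
Along these orbits, each loss is differentiable wherever it is queried.
\end{theorem}
\begin{proof}
We describe the clock in the rescaled variable $u=z/(\eta\nu)$, and write $\mathbf e_i$ for coordinate vectors.

(i) We use three clock coordinates, indexed by $\mathbb Z_3$. Let $A_i(u):=2u_i+u_{i+1}$ have phase $i$, and put
\[
 f_1:=-\phi,\qquad f_2(q,z):=\nu\min\nolimits_{i\in\mathbb Z_3}(3z_i+10z_{i+2}).
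\]
We claim that $x^k=(q^k,\eta\nu\mathbf e_k)$ is an orbit. At $u=\mathbf e_k$, the functions $A_k,A_{k-1},A_{k+1}$ take the values $2,1,0$. By Lemma~\ref{lem.sel}, the first inner step moves the clock to $3\mathbf e_k+\mathbf e_{k+1}$. This is feasible, so it is the same for both choices of $\Oc$.

At this point the pieces $i=k,k+1,k+2$ of $f_2$ take the values $9,33,10$, in units of $\eta\nu^2$. So the piece $i=k$ is selected. Before the final projection, the odometer is at $q^k+\eta v^k$ and the clock is at $\mathbf e_{k+1}-10\mathbf e_{k+2}$. Projection gives $x^{k+1}$, as claimed.

For every $w\in W_{1/50}(x^k)$, the vector $-w_0$ satisfies~\eqref{eq.push}. Since $|q_0^k-w_0|<2$, projection leaves $q_0^k-w_0$ unchanged. The residual is therefore at least $|w_0|\ge2\eps$.

(ii) Now each loss must advance the odometer, even if it is drawn several times in a row. Let $m:=\lceil2n\log_2(1/\eps)\rceil$. We use two \emph{registers} $u_1,u_2$, and twelve coordinates indexed by \emph{labels} in $\mathbb Z_3\times\{1,2\}\times\mathbb Z_2$.

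Suppose that at time $k$ the last index drawn is $t'$, and that its current run has length $b\in[1,m]$; initially take $t'=b=1$. We maintain the following state. The odometer is at $q^k$, the register $u_{t'}$ equals $2b^2$, and the coordinate labelled $(k\bmod3,t',b\bmod2)$ equals $1$. All other clock coordinates vanish.

Let $a_0,\dots,a_m$ be affine functions of one variable such that $a_i$ has slope $4i+2$ and meets $a_{i+1}$ at $i^2+(i+1)^2$. At the point $2i^2$, the function $a_i$ exceeds all the others by at least $4$.

Fix $t\in\{1,2\}$. Call a label $\lambda=(j,t',b)$ and an integer $i$ \emph{compatible} in two cases: $t'\ne t$ and $i=0$; or $t'=t$, $1\le i\le m$, and $i\equiv b\pmod2$. For such a pair, put $\lambda^+:=(j+1,t,(i+1)\bmod2)$, and define the following function of phase $j$:
\[
 A_{\lambda,i}(u):=a_i(u_t)-2m^2u_{3-t}+u_{\lambda^+}-u_\lambda-2\sum\nolimits_{\lambda'\ne\lambda,\lambda^+}u_{\lambda'} .
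\]
Its slope has norm at most $15m^2$. Also $15m^2\nu=O(n^{5/2}\eps\log^2(1/\eps))$, which is at most $1$ by~\eqref{eq.range}. Let $\phi_t$ be the function~\eqref{eq.phi} for this family, and put $f_t:=-\phi_t/2$.

In the state above, let $\lambda$ be the current label and write $u_t=2i^2$. The pair $(\lambda,i)$ is compatible, and its label terms sum to $-1$. A competitor with a different $i$ loses at least $4$ in the register and gains at most $2$ in the labels. Consider a competitor with the same $i$ and a different label. Its successor label has index $t$ and parity $i+1$, so that successor is not $\lambda$. Its label terms therefore sum to $-2$.

Thus Lemma~\ref{lem.sel} applies to both $\phi_1$ and $\phi_2$, and the residual bound follows as in (i). Drawing $t$ moves $u_t$ to $2(i+1)^2$, clears the other register, replaces $\lambda$ by $\lambda^+$, and advances the odometer. So the state is maintained until a run exceeds $m$. This happens within $\eps^{-n}$ steps with probability at most $(\eps^{-n}+1)2^{-m}\le2\eps^n$.
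\end{proof}

\begin{corr}[Complexity]\label{cor.lower}
Assume~\eqref{eq.range}. For either method and every constant stepsize $\eta\le1$, some instance with the parameters of Theorem~\ref{thm.lower} has $\rho_{1/50}(x^k)>\eps$ for all $k\le1/(2\eta_*)$. For the stochastic method, this holds with probability at least $1-2\eps^n$.
\end{corr}
\begin{proof}
If $\eta\ge\eta_*$, use Theorem~\ref{thm.lower} and $1/\eta_*\le\eps^{-n}$. Otherwise take $\Xc=[0,1]$, $f_1=f_2=-x/2$, and $x^0=0$. Then $x^k=k\eta$, and the residual is at least $1/2$ for $k\le1/(2\eta)$.
\end{proof}

For fixed $n$, the quantity $1/\eta_*$ has order $\eps^{-\lfloor n/2\rfloor+9}$. The lower bound allows the constant radius $\delta=1/50$, while Theorem~\ref{thm.rate} needs only $\delta=O(\eps^2)$. So the complexity is $\eps^{-\Theta(n)}$ for every radius in between.

\section{Illustrative application}
We return to the losses~\eqref{eq.lasso}, with $\norm{y_t}\le Y$. They have kinks even for $1\times2$ matrices. Indeed, for $y_t=1$ and $u:=\max\{x_1,x_2\}>\gamma$, we have $f_t(X)=\gamma/u-\gamma^2/(2u^2)$.

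Comparison with $a=0$ shows that every optimal code satisfies $\norm a\le A:=Y^2/(2\gamma)$ and $\norm{y_t-Xa}\le Y$. So $f_t$ is the minimum of a compact family of quadratics with curvature at most $A^2$. By Danskin's theorem, $\partial f_t(X)$ is the convex hull of the matrices $(Xa-y_t)a^\top$ with $a$ optimal. Our assumptions hold with $L=TA^2$ and $M=TYA$. Theorem~\ref{thm.rate} thus applies to the sparse nonnegative factorization of~\cite{sra} over any compact convex $\Xc$, whichever optimal codes the inner solver returns.

Particular structure can remove the dimension from the exponent. This happens for the usual dictionary constraint~\cite{mairal}, where $\Xc$ consists of all matrices with columns of norm at most one. Let $\Sc\subset\Xc$ be the set of matrices with unit columns. We show that the iterates never leave $\Sc$. We then use the envelope argument of~\cite{dd,dds}, with the minimum replaced by a maximum.

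\begin{prop}[Dictionary learning]
Take this $\Xc$, the losses~\eqref{eq.lasso}, $h=0$, and $x^0\in\Sc$. Let $\mu:=2(L+M)$ and $\eta\le\min\{1/L,\gamma/(BY)\}$. For incremental NIPS, there are points $\hat x^k\in\Sc$ with $\rho_0(\hat x^k)\le\mu\norm{\hat x^k-x^k}$ and
\[
 \frac1K\sum_{k=1}^K\mu^2\norm{\hat x^k-x^k}^2\le\frac{4MD}{\eta K}+26\mu\eta B^2 .
\]
In particular, a stepsize of order $K^{-1/2}$ gives the rate $K^{-1/4}$, without uniqueness of the codes.
\end{prop}
\begin{proof}
Subscripts denote columns. An optimal code at $X$ satisfies $a_j\ip{X_j}{y_t-Xa}=\gamma a_j$. Since $\norm{x^{k,t}-x^k}\le\gamma/Y$, it follows that $\ip{x_j^k}{w_j^{k,t}}\le0$. So if $x^k\in\Sc$, every column of $x^k-\eta w^k$ has norm at least one. Hence $x^{k+1}\in\Sc$, and $s_j^k=\lambda_jx_j^{k+1}$ with $0\le\lambda_j\le M$. Consequently,
\[
 \ip{s^k}{y-x^{k+1}}\ge-\tfrac M2\norm{y-x^{k+1}}^2\qquad\text{for all } y\in\Sc .
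\]

Let $F(x):=\max_{y\in\Sc}\{f(y)-\frac\mu2\norm{y-x}^2\}$, and let $\hat x^k$ attain $F(x^k)$. Write $y=\hat x^{k+1}$ and $d=\norm{y-x^{k+1}}$. Then $f(y)-f(x^{k+1})\ge\frac\mu2d^2$. Inequality~\eqref{eq.f} at $x=x^{k+1}$, where $\beta\le2\eta B$, gives $\ip{w^k}{y-x^{k+1}}\ge\frac{\mu-L}2d^2-6\eta B^2$. Testing $F(x^k)$ with $y$, we obtain
\[
 F(x^k)-F(x^{k+1})\ge\mu\eta\ip{w^k+s^k}{y-x^{k+1}}-\tfrac\mu2\norm{x^{k+1}-x^k}^2\ge\tfrac\eta4\mu^2d^2-\tfrac{13}2\mu\eta^2B^2 .
\]
Since $F$ varies by at most $MD$ on $\Sc$, summation proves the stated average bound.

By the multiplier rule on $\Sc$~\cite{clarke}, some $w\in W_0(y)$ has a tangential part of norm at most $\mu d$. Its radial part $w^\perp$ satisfies $\pp_1^g(y-w^\perp)=y$, because $\ip{y_j}{w_j}\le0$ for every column. Nonexpansivity gives $\rho_0(y)\le\mu d$.
\end{proof}

\section{Discussion}
Under one-sided smoothness, batch and incremental proximal splitting behave very differently. The batch method keeps its dimension-free rate. The incremental and stochastic methods still converge at a uniform polynomial rate, but its exponent is of order $1/n$.

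Our bounds determine this exponent only up to a constant factor: the complexity exponent lies between $\lfloor n/2\rfloor-9$ and $6n+6$. The lower bound concerns constant stepsizes. Its instances depend on the stepsize and are not of the form~\eqref{eq.lasso}. They also use discs of very different radii, which suggests a further question: \emph{for a polyhedral regularizer, such as an $\ell_1$ penalty with box constraints, can the dimension be moved from the exponent into a constant that is uniform over all semiconcave losses?}

\end{document}
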